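# FROM FEATURE OVERLAP TO PRODUCT BANKS: OPTIMAL COUPLINGS FOR RANDOM-FEATURE SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random-feature attention is calibrated for independent draws and deployed with orthogonal ones, often at budgets too small to cover its targets. We ask which dependence between the draws minimizes output error in this regime. Suppose that a row's targets share an offset of length $T\to\infty$ in an unknown direction, and that the budget $M$ satisfies $\sqrt{2\log M}/T\to a<1$. In high dimension, independent, orthogonal and simplex features then have the same limiting risk on every row. That risk is not optimal. For rows with diffuse attention, we determine the least risk over all couplings. It is attained by a Cartesian product bank, whose features are positively correlated and whose kernel variance is never below that of independent draws. For orthogonal keys of norm $\tau$, the product bank replaces the risk factor $(1-a)(e^{\tau^2}-1)$ by the optimal $e^{(1-a)\tau^2}-1$. We also find the sharp context length at which some coupling drives the absolute error to zero. The optimality proof uses a new positivity principle: a strong linear Gaussian field makes the overlap under any probability measure on the unit ball asymptotically nonnegative. This answers a question of Panchenko (2007).

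## 1 INTRODUCTION

Positive random features make softmax attention linear in the sequence length by averaging over a *feature bank* of $M$ sampled vectors (Choromanski et al., 2021). A bank involves two design choices. The *proposal* is the law of each vector, and the *coupling* is their joint law. Every coupling leaves the kernel estimate unbiased. Standard couplings push the vectors apart to lower its variance (Yu et al., 2016; Reid et al., 2023).

The MINT analysis (Anonymous, 2027) shows that kernel variance can misrank proposals, and replaces it with an exact finite-budget output risk. That formula requires independent and identically distributed (iid) draws, while the accompanying experiments deploy orthogonal random features (ORF). The same study measures how far the targets lie from the standard Gaussian. Their median distances range from 7.1 to 10.0 across heads, whereas 1,024 draws reach at most about $\sqrt{2\log 1024}\approx3.7$ in a given direction. These observations raise a question: **when a bank cannot reach its targets, which coupling minimizes the output risk?**

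The answer depends on the *overlap*, the cosine between two features selected in proportion to their contributions. If the bank reaches a fraction $a$ of the distance to the targets, the mean overlap is at least $1-a$ under every coupling. Nearly orthogonal features meet this constraint by letting a few features dominate, so their overlap is either zero or one. On diffuse rows, output risk is convex in a nonnegative overlap, which makes this the worst distribution with the given mean. A product bank makes the overlap constant without losing reach.

We make three contributions:

1. **Overlap analysis.** We express the risk of an arbitrary coupling through its overlaps, and prove that negative overlaps vanish (Section 3).
2. **Product banks and their optimality.** We compute the limiting risks of the standard couplings and of product banks on every row. On diffuse rows, product banks match a lower bound over all couplings, including its constant (Section 4).
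3. **Explicit comparisons.** We show that the gain over ORF is unbounded, give a finite-budget formula, and locate a sharp threshold in the context length (Section 5).

## 2 Related Work

**Coupled random features.** The closest work is Reid et al. (2025), who formulate kernel variance reduction as optimal transport and solve it for pairs of features. They also observe that giving orthogonal features equal norms raises kernel variance yet lowers attention error. They support this with a Taylor expansion and experiments, and do not determine an optimal coupling for attention. We optimize output risk over the joint law of the entire bank. Opazo (2026) proves worst-case lower bounds on nonnegative feature rank, which do not compare couplings at a given budget.

**Importance sampling.** Random-feature attention is a self-normalized importance sampler (Zheng et al., 2022). Our regime lies below the sample-size threshold of Chatterjee & Diaconis (2018). Cartesian products of samples appear in Tensor Monte Carlo (Aitchison, 2019) and in product-form estimators (Kuntz et al., 2022). Their benefit there is that few draws generate many combinations. We charge every combination to the budget, and the product still wins.

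**Spin glasses.** The contributions of iid features follow the random energy model (Derrida, 1981; Ruelle, 1987). Our use of integration by parts and temperature averaging follows Ghirlanda & Guerra (1998). Talagrand's (2003) positivity principle makes overlaps nonnegative by adding a perturbation with Gaussian terms of every degree. Panchenko (2007, General remark (i)) asks whether the linear term alone suffices, uniformly over measures and dimensions. Chen (2017) proves positivity without perturbation for a class of mixed $p$-spin models. Stability under a single Gaussian field does not imply ultrametricity (Arguin & Chatterjee, 2013). We know of no earlier answer to Panchenko's question.

## 3 From Feature Overlap to Output Risk

Section 3.1 specifies the problem. Sections 3.2 and 3.3 give two constraints on the overlap, and Section 3.4 converts overlaps into output error. Proofs are in Appendix A.

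### 3.1 Coupled banks and under-covered rows

A row has a query $x$, keys $y_j$ and values $v_j$, for $j\le L$. Its weights are $\alpha_j\propto e^{x^\top y_j}$, its output is $o=\sum_j\alpha_jv_j$, and its target centers are $s_j=x+y_j$. With the proposal $\mathcal N(0,I_d)$, the estimated output is

$$
\widehat o=\frac{\sum_j\alpha_jA_jv_j}{\sum_j\alpha_jA_j},\qquad A_j=\frac1M\sum_{m=1}^M e^{\omega_m^\top s_j-\|s_j\|^2/2}.\tag{1}
$$

For the one-center proposal MINT-1, subtract its center from every $s_j$ and $\omega_m$.

A *coupling* is a rotation-invariant joint law of at most $M$ vectors, each distributed as $\mathcal N(0,I_d)$. Rotation invariance means that the bank does not know the row's orientation. By symmetrization, our lower bounds also hold without invariance, at the worst orientation.

We study rows whose centers share a large offset. For orthonormal $e_0,\dots,e_k$, let

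$$
s_j=(t+u_j/t)\,e_0+z_j,\qquad z_j\in\operatorname{span}(e_1,\dots,e_k)\cong\mathbb R^k.\tag{2}
$$

The data $(\alpha_j,u_j,z_j,v_j)_{j\le L}$ are fixed, and $\tau=\max_j\|z_j\|$. One example is a long query $x=te_0$ with logits $u_j$. Another takes any row orthogonal to $e_0$ and adds the common mean $te_0/2$ to its query and keys, which gives $u=0$.

A frozen bank serves rows of varying norm, so we draw $t$ uniformly from $[T,T+1]$ and define the risk $\overline R=\mathbb E\|\widehat o-o\|^2$. Unless stated otherwise, limits refer to

$$
T\to\infty,\qquad d/T^2\to\infty,\qquad \sqrt{2\log M}/T\to a\in(0,1).\tag{3}
$$

### 3.2 How the budget constrains the mean overlap

Write $\omega_m=\sqrt d\,\lambda_m\theta_m$ with $\|\theta_m\|=1$. Call a deterministic sequence of banks *regular* if $\max_m|\lambda_m-1|\to0$. Since $\log M=o(d)$, a union bound gives this convergence in probability, uniformly over couplings. The loss is at most $\max_j\|v_j-o\|^2$. It therefore suffices to analyze regular sequences under a uniformly random rotation.

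Let $g_0,\dots,g_k$ be independent standard Gaussian vectors in $\mathbb R^d$, and set

$$
X_m=\lambda_m\theta_m^\top g_0,\qquad b_m=X_m/t,\qquad Y_m=(\theta_m^\top g_i)_{i=1}^k,\qquad \mu(m)\propto e^{tX_m}.\tag{4}
$$

The measure $\mu$ selects features by their contribution along the offset. The *position* $b_m$ is the fraction of the offset that feature $m$ reaches. Brackets $\langle\cdot\rangle$ average over independent indices $m,m'\sim\mu$, and $\rho=\theta_m^\top\theta_{m'}$ is their overlap.

A feature at position $b$ sees the weights $\alpha_j(b)\propto\alpha_je^{-(1-b)u_j}$, with output $o(b)=\sum_j\alpha_j(b)v_j$. Define

$$
\xi_j=\big\langle e^{z_j^\top Y_m-\|z_j\|^2/2}\big\rangle,\qquad 
\ell(b,\xi)=\left\|\frac{\sum_j\alpha_j(b)\xi_jv_j}{\sum_j\alpha_j(b)\xi_j}-o\right\|^2.\tag{5}
$$

**Lemma 1 (Position and overlap).** *Let $\bar b$ be the point of $[0,a]$ nearest to $\langle b_m\rangle$. Every regular sequence satisfies $\mathbb E\langle|b_m-\bar b|\rangle\to0$ and $\overline R=\mathbb E\,\ell(\bar b,\xi)+o(1)$. Moreover, for every $\phi\in C^1[0,a]$,*

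$$
\mathbb E\big\langle\phi(\bar b)\,(\rho-1+\bar b)\big\rangle\to0.\tag{6}
$$

Thus a bank at position $b\le a$ has mean overlap $1-b$.

### 3.3 Negative overlaps vanish

A coupling might try to cancel errors by making its contributing features point against each other. The next theorem rules this out. Write $r_-=\max(-r,0)$.

**Theorem 1 (Positivity under a linear Gaussian field).** *For every $\varepsilon>0$ there is $t_0(\varepsilon)$ with the following property. Let $\nu$ be any probability measure on the unit ball of any Euclidean space, and let $\nu_h(d\theta)\propto e^{h^\top\theta}\nu(d\theta)$. If $h\sim\mathcal N(0,t^2I)$ and $t\ge t_0(\varepsilon)$, then*

$$
\mathbb E\iint(\theta^\top\theta')_-\,\nu_h(d\theta)\,\nu_h(d\theta')\le\varepsilon.\tag{7}
$$

By Markov's inequality, $\mathbb E\,\nu_h^{\otimes2}\{\theta^\top\theta'\le-\varepsilon\}\le\varepsilon$ for $t\ge t_0(\varepsilon^2)$. This is the statement that Panchenko proposed. Applied to the vectors $\lambda_m\theta_m/2$ with field $2tg_0$, the theorem gives $\mathbb E\langle\rho_-\rangle\to0$ for every regular sequence.

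### 3.4 How overlaps and values shape output error

Define the residual and normalizer profiles

$$
\begin{aligned}
J_b(r)&=\sum_{j,l}\alpha_j(b)\alpha_l(b)\,(v_j-o(b))^\top(v_l-o(b))\,e^{rz_j^\top z_l},\\
\chi_b(r)&=\sum_{j,l}\alpha_j(b)\alpha_l(b)\,\big(e^{rz_j^\top z_l}-1\big).
\end{aligned}\tag{8}
$$

At $r=1$ these are the coefficients $J_o$ and $\chi^2(Q\|q)$ of the MINT analysis, for the row with weights $\alpha(b)$ and centers $z_j$. The coefficient of $r^n$ in $J_b$ is

$$
\frac1{n!}\Big\|\sum_j\alpha_j(b)(v_j-o(b))\otimes z_j^{\otimes n}\Big\|^2 .
$$

Hence $J_b(0)=0$, and $J_b$ is nondecreasing and convex on $[0,\infty)$. It need not be convex on $[-1,1]$: antipodal keys with opposite values give a multiple of $\sinh(r\tau^2)$. This is why Theorem 1 is needed.

**Lemma 2 (Risk from overlaps).** *Let $\Delta=e^{9\tau^2/2}\max_{0\le b\le a}\sqrt{J_b(3)\chi_b(7)}$. For every bank,*

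$$
\left|\sqrt{\mathbb E\,\ell(\bar b,\xi)}-\sqrt{\mathbb E\big[\|o(\bar b)-o\|^2+\langle J_{\bar b}(\rho)\rangle\big]}\right|\le\Delta.\tag{9}
$$

## 4 Product Banks: From Overlap to Optimal Couplings

We first compute two limits that hold on every row (Appendix B), and then compare them with all couplings. For $Y\sim\mathcal N(0,I_k)$ and $r\in[0,1]$, put $f_{j,r}=e^{\sqrt r\,z_j^\top Y-r\|z_j\|^2/2}$ and

$$
W_{b,r}=\sum_j\alpha_j(b)f_{j,r},\qquad 
\delta_{b,r}=\frac{\sum_j\alpha_j(b)f_{j,r}\,(v_j-o)}{W_{b,r}}.\tag{10}
$$

### 4.1 A common limit for standard couplings

Call a coupling of $M$ features *incoherent* if $\max_{m\ne m'}|\theta_m^\top\theta_{m'}|\to0$ in probability. Under (3), a union bound shows that iid draws are incoherent. So are independent ORF or simplex blocks, however the norms within a block are coupled.

**Proposition 1 (Incoherent banks).** *Let $\mathbb E_*$ reweight the law of $Y$ in proportion to $(W_{a,1})^a$. For every incoherent coupling, $\bar b\to a$ in probability, $\rho$ converges in law to a Bernoulli variable of mean $1-a$, and*

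$$
\overline R\to(1-a)\,\mathbb E_*\|\delta_{a,1}\|^2+a\,\|\mathbb E_*\delta_{a,1}\|^2.\tag{11}
$$

In this regime the iid risk therefore predicts the ORF risk exactly.

### 4.2 Product construction

Split the $d$ coordinates into $B$ blocks whose sizes differ by at most one. Draw $n$ independent standard Gaussian vectors in each block. The *product bank* consists of all $n^B$ concatenations, followed by one uniformly random rotation.

Each feature is exactly $\mathcal N(0,I_d)$, and causal evaluation is unchanged. If a center $s$ has blocks $s^{(i)}$ in the rotated coordinates, the relative kernel variance given the rotation is

$$
\prod_{i=1}^B\left(1+\frac{e^{\|s^{(i)}\|^2}-1}{n}\right)-1\ \ge\ \frac{e^{\|s\|^2}-1}{n^B}.
$$

The inequality follows by expanding the product, and its right side is the iid value. Kernel variance would therefore never favor this bank.

For $b\in[0,a]$, the product bank *at position $b$* uses $B=\lfloor\sqrt{\log M}\rfloor$ and $n=\lfloor M^{b^2/(a^2B)}\rfloor$. It has at most $M$ features.

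**Proposition 2 (Product banks).** *For the product bank at position $b$, we have $\bar b\to b$ and $\rho\to1-b$ in probability, and $\overline R\to\mathbb E\|\delta_{b,1-b}\|^2$.*

### 4.3 Optimality among all couplings

**Theorem 2 (Optimal coupling).** *For any row of the form (2), define*

$$
V_*=\min_{0\le b\le a}\big\{\|o(b)-o\|^2+J_b(1-b)\big\}.\tag{12}
$$

1. *Every sequence of couplings satisfies $\liminf\sqrt{\overline R}\ge\sqrt{V_*}-\Delta$.*
2. *The product bank at a minimizing position satisfies $\lim\sqrt{\overline R}\le\sqrt{V_*}+\Delta$.*
3. *For incoherent couplings, $\lim\sqrt{\overline R}$ is within $\Delta$ of $\sqrt{\|o(a)-o\|^2+(1-a)J_a(1)}$.*

The proof is in Appendix C.1. Call a family of rows *diffuse* if $\Delta^2=o(V_*)$. On such a family the optimal risk is $(1+o(1))V_*$, and product banks attain it.

When $u=0$, the profile $J_b=J$ does not depend on $b$, so $V_*=J(1-a)$. The single bank at position $a$ is then optimal on all diffuse families at once, without knowledge of keys or values. In this case a family is diffuse whenever $\tau$ is bounded, $J(3)=O(J(1-a))$, and $\sum_{j,l}\alpha_j\alpha_l|z_j^\top z_l|\to0$.

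Table 1: **Standard and product banks have equal mean overlap but different risk.** Entries are limits on diffuse rows with $u=0$.

| Coupling | Overlap | Output risk |
|---|---|---|
| iid, ORF, simplex | $1$ with probability $1-a$, otherwise $0$ | $(1-a)J(1)$ |
| **Product bank** | constant $1-a$ | $J(1-a)$ |
| Any coupling | nonnegative, with mean at least $1-a$ | $\ge J(1-a)$ |

## 5 Explicit Comparisons

This section takes $u=0$ and orthogonal residuals $z_j=\tau e_j$. With $S_v=\sum_j\alpha_j^2\|v_j-o\|^2>0$, the profiles are

$$
J(r)=S_v\,(e^{r\tau^2}-1),\qquad \chi(r)=(e^{r\tau^2}-1)\sum_j\alpha_j^2 .
$$

At fixed $\tau>0$, these rows are diffuse whenever $\max_j\alpha_j\to0$, whatever the values.

### 5.1 The gain over orthogonal features

Theorem 2 gives the following.

**Corollary 1.** *Take the limit (3), and then let $\max_j\alpha_j\to0$. The optimal value of $\overline R/S_v$ tends to $e^{(1-a)\tau^2}-1$. For iid, ORF and simplex features, it tends to $(1-a)(e^{\tau^2}-1)$.*

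The ratio of the two risks always exceeds one and is at least $(1-a)e^{a\tau^2}$. At $a=1/2$ it equals $(e^{\tau^2/2}+1)/2$, which is about 4.2 for $\tau=2$ and 45.5 for $\tau=3$.

### 5.2 Finite budgets and balanced norms

The gain does not require the offset to exceed the key spread. Let $P_n(t)=\mathbb E\|\operatorname{softmax}(tX)\|^2$ for $X\sim\mathcal N(0,I_n)$.

**Proposition 3 (Finite-budget risk).** *Fix $t,\tau,n,B$. Let $d\to\infty$ and then $\max_j\alpha_j\to0$. The product bank satisfies*

$$
\frac{\mathbb E\|\widehat o-o\|^2}{S_v}\to\Big[1+\big(e^{\tau^2/B}-1\big)P_n\big(t/\sqrt B\big)\Big]^B-1.\tag{13}
$$

*The case $B=1$ is iid sampling. If $M=2^B$ and $t=\tau=\sqrt{2\log M}/a$, the limit for $n=2$ is at most $C_aM^{-\kappa_a}$ times the iid limit at budget $M$, where $C_a,\kappa_a>0$ depend only on $a\in(0,1)$.*

### 5.3 The context length at which coupling helps

We now let the key spread grow with the context. Take $\alpha_j=1/L$ and orthonormal values, so that the risk lies in $[0,1]$.

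**Theorem 3 (Context-length threshold).** *Take the limit (3), and then let $L,\tau\to\infty$ with $2\log L/\tau^2\to c\in[0,\infty)$.*

1. *If $c<1-a$, every coupling has limiting risk at least $\dfrac{1-a-\sqrt{c(1-a)}}{1+2\sqrt c}>0$.*
2. *If $c>1-a$, the risk of the product bank at position $a$ tends to zero.*
3. *If $c<1$, all limit points of the risk of incoherent couplings lie in $[1-\max(a,\sqrt c),\ 1-a]$.*

The threshold for vanishing error is thus $\log L\sim(1-a)\tau^2/2$. For $1-a<c<1$, ORF has constant absolute error while the product bank's error vanishes. At $c=0$, parts 1 and 3 agree, so iid sampling is optimal for such short contexts. The proofs for this section are in Appendices C.2 and C.3.

## 6 Conclusion

Below the coverage threshold, the budget forces contributing features to overlap on average, and the coupling decides how that overlap is distributed. Orthogonality leaves the limiting distribution unchanged. Product banks make the overlap constant, which is optimal on diffuse rows.

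These results are asymptotic and hold a single Gaussian proposal fixed. Mixture proposals are not treated. For rows that are not diffuse, Propositions 1 and 2 remain exact, but Theorem 2 only brackets the optimum.

## AI USE STATEMENT

An AI system developed the results and wrote this manuscript.

## REPRODUCIBILITY STATEMENT

Appendices A–C contain the proofs. No experiments were run. The numbers in Section 5.1 evaluate the displayed formula.

## A Proofs and Overlap Structure

A convergence statement proved for every admissible sequence of banks holds uniformly over such banks. We use this when averaging over couplings and over blocks.

### A.1 Proof of Lemma 1

**Position.** The Gaussian union bound shows that $\max_m|b_m|$ is bounded in $L^2$ and that $\mathbb E(\max_m|b_m|-a)_+\to0$.

For fixed $g_0$, we have $\partial_t\langle X_m\rangle=\operatorname{Var}_\mu(X_m)\ge0$. Hence $\langle X_m\rangle$ is at least the unweighted average of the $X_m$, which is centered and has bounded variance. These two bounds give $\mathbb E|\langle b_m\rangle-\bar b|\to0$. The same derivative gives

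$$
\int_T^{T+1}\operatorname{Var}_\mu(X_m)\,dt\le2\max_m|X_m|.
$$

Therefore $\mathbb E\operatorname{Var}_\mu(b_m)=O(1/T)$, and $\mathbb E\langle|b_m-\bar b|\rangle\to0$.

**Overlap.** Extend $\phi$ to a bounded $C^1$ function with bounded derivative. At each fixed $t$, Gaussian integration by parts in $g_0$ gives

$$
\mathbb E\langle\phi(b_m)b_m\rangle
=\mathbb E\big\langle\phi(b_m)(\lambda_m^2-\lambda_m\lambda_{m'}\rho)\big\rangle+t^{-2}\,\mathbb E\langle\lambda_m^2\phi'(b_m)\rangle.\tag{14}
$$

Replacing $\lambda_m$ by $1$ and $b_m$ by $\bar b$ costs $o(1)$. This proves (6).

**Risk.** Rotate the row instead of the bank, generating $e_0,\dots,e_k$ from $g_0,\dots,g_k$ by Gram–Schmidt. The variable $t'=t\|g_0\|/\sqrt d$ is independent of this frame. Its law is within $O(T/\sqrt d)$ of the law of $t$ in total variation, because the endpoints of its uniform window move by that amount on average. Since the loss is bounded, we may use $t'$ in (2). Then $t'\omega_m^\top e_0=tX_m$ exactly.

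The Gram matrix of the vectors $g_i/\sqrt d$ is $I+O_P(d^{-1/2})$. Hence

$$
\sqrt d\,e_i=g_i+\sum_{l\le i}O_P(d^{-1/2})\,g_l .
$$

Also $\max_{m,l}|\theta_m^\top g_l|=O_P(T)$, and $T/\sqrt d\to0$. Uniformly in $m$ and $j$, it follows that

$$
\omega_m^\top s_j-\tfrac12\|s_j\|^2
=tX_m-\tfrac12t'^2-(1-b_m)u_j+\lambda_mz_j^\top Y_m-\tfrac12\|z_j\|^2+o_P(1).
$$

Each $Y_m$ is standard Gaussian and independent of $(t,g_0)$. On the event $\max_m|b_m|\le2$, whose probability tends to one, we therefore have

$$
\big\langle e^{-(1-b_m)u_j+\lambda_mz_j^\top Y_m-\|z_j\|^2/2}\big\rangle-e^{-(1-\bar b)u_j}\xi_j\to0\quad\text{in }L^1.
$$

Jensen's inequality gives $\mathbb E\xi_j^{-1}\le e^{\tau^2}$. Thus $A_j=(1+o_P(1))\,e^{-(1-\bar b)u_j}\xi_j$, up to a factor common to all keys. That factor cancels in (1), and bounded convergence completes the proof. ∎

### A.2 Proof of Theorem 1

Let $\bar\theta(h)$ and $\Gamma(h)=\nabla\bar\theta(h)$ be the mean and covariance of $\nu_h$. For $C>0$, define a soft minimum of the overlap:

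$$
\Lambda_C(h,h')=-\frac1C\log\iint e^{-C\theta^\top\theta'}\nu_h(d\theta)\,\nu_{h'}(d\theta')\ \in[-1,1].
$$

For $0<\eta\le t^2$, take $h_0\sim\mathcal N(0,(t^2-\eta)I)$ and independent standard Gaussians $g,g'$. Set

$$
h=h_0+\sqrt\eta\,g,\qquad h'=h_0+\sqrt\eta\,g',\qquad r=\bar\theta(h)^\top\bar\theta(h').
$$

We will show that $\Lambda_C(h,h)$ is close to $r$ for suitable $C$ and $\eta$.

**Step 1: correlating the fields raises the soft minimum.** We claim that

$$
\mathbb E\Lambda_C(h,h)\ge\mathbb E\Lambda_C(h,h').\tag{15}
$$

Let

$$
\Psi(h,h')=\log\iint e^{h^\top\theta+h'^\top\theta'-C\theta^\top\theta'}\nu(d\theta)\,\nu(d\theta'),
$$

and let $\pi$ be the corresponding probability measure on pairs. The functions $\Psi$ and $-C\Lambda_C$ differ by a function of $h$ plus a function of $h'$.

Keep the marginal laws of $h,h'$ fixed and vary their cross-covariance $\kappa I$. Gaussian interpolation gives

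$$
\frac d{d\kappa}\mathbb E\Psi=\mathbb E\sum_i\partial_{h_i}\partial_{h_i'}\Psi=\tfrac12\,\mathbb E\,\pi^{\otimes2}[D],\qquad D=(\theta-\psi)^\top(\theta'-\psi'),
$$

where $(\theta,\theta')$ and $(\psi,\psi')$ are independent samples from $\pi$.

Swapping $\theta'$ and $\psi'$ negates $D$ and multiplies the density of $\pi^{\otimes2}$ by $e^{CD}$. Hence

$$
2\,\pi^{\otimes2}[D]=\pi^{\otimes2}\big[D(1-e^{CD})\big]\le0.
$$

So $\mathbb E\Lambda_C$ is nondecreasing in $\kappa$. Comparing $\kappa=t^2$ with $\kappa=t^2-\eta$ proves (15).

**Step 2: a lower bound for small $C$.** For a unit vector $e$, integration by parts gives

$$
e^\top\mathbb E[\Gamma(h)\mid h_0]\,e=\eta^{-1/2}\,\mathbb E\big[(e^\top g)(e^\top\bar\theta(h))\mid h_0\big]\le\eta^{-1/2}.
$$

Let $\Sigma(h)$ be the second-moment matrix of $\nu_h$, which has trace at most one. Under $\nu_h\otimes\nu_{h'}$, the overlap has mean $r$ and variance

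$$
\varsigma^2\le\operatorname{tr}\Gamma(h)\Sigma(h')+\operatorname{tr}\Gamma(h')\Sigma(h).
$$

The fields are independent given $h_0$, so $\mathbb E\varsigma^2\le2\eta^{-1/2}$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ gives $\Lambda_C(h,h')\ge r-Ce^{2C}\varsigma^2/2$. Together with (15),

$$
\mathbb E\Lambda_C(h,h)\ge\mathbb Er-Ce^{2C}\eta^{-1/2}.\tag{16}
$$

**Step 3: an upper bound for large $C$.** The Gibbs variational principle, with test measure $\nu_h\otimes\nu_{h'}$, gives

$$
\Lambda_C(h,h)\le r+C^{-1}\,\mathrm{KL}(\nu_{h'}\|\nu_h).
$$

The divergences in the two directions have equal expectations, and their sum is $(h-h')^\top(\bar\theta(h)-\bar\theta(h'))$. By integration by parts, this sum has expectation $2\eta\,\mathbb E\operatorname{tr}\Gamma(h)\le2\eta$. Therefore

$$
\mathbb E\big(\Lambda_C(h,h)-r\big)_+\le\eta/C.\tag{17}
$$

**Step 4: choosing a scale.** Assume $\varepsilon\le1$. Put $\epsilon=\varepsilon/13$ and $N=\lceil2/\epsilon\rceil$, and define

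$$
C_0=1/\epsilon,\qquad \eta_i=C_i^2e^{4C_i}/\epsilon^2,\qquad C_{i+1}=\eta_i/\epsilon,\qquad t_0=\sqrt{\eta_N}.
$$

The law of $h$ does not depend on $\eta$. By telescoping, some $i<N$ satisfies

$$
\mathbb E\Lambda_{C_i}(h,h)-\mathbb E\Lambda_{C_{i+1}}(h,h)\le\epsilon.
$$

Take $\eta=\eta_i$ and $C=C_{i+1}$. Write $H=\Lambda_C(h,h)$ and $H'=\Lambda_C(h',h')$. Applying (16) with $C_i$ gives $\mathbb E(H-r)\ge-2\epsilon$, and (17) gives $\mathbb E(H-r)_+\le\epsilon$. Hence $\mathbb E|H-r|\le4\epsilon$. By symmetry, $\mathbb E|H'-r|\le4\epsilon$.

**Step 5: conclusion.** The variables $H$ and $H'$ are independent given $h_0$. Conditional Jensen therefore yields

$$
\mathbb E\big|H-\mathbb E[r\mid h_0]\big|\le\mathbb E|H-H'|+\mathbb E|H'-r|\le12\epsilon.
$$

Since $\mathbb E[r\mid h_0]=\|\mathbb E[\bar\theta(h)\mid h_0]\|^2\ge0$, we obtain $\mathbb EH_-\le12\epsilon$. Finally, Jensen's inequality gives

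$$
\exp\Big(C\,\nu_h^{\otimes2}\big[(\theta^\top\theta')_-\big]\Big)\le1+e^{-CH}\le2e^{CH_-}.
$$

The left side of (7) is thus at most $12\epsilon+(\log2)/C\le\varepsilon$. ∎

### A.3 Proof of Lemma 2

Condition on $(t,g_0)$ and write $b=\bar b$. Set

$$
U=\sum_j\alpha_j(b)\xi_j\,(v_j-o(b)),\qquad D=\sum_j\alpha_j(b)\xi_j.
$$

Then $\ell(b,\xi)=\|o(b)-o+U/D\|^2$. Since $\mathbb E\xi_j=1$ and $\mathbb E\xi_j\xi_l=\langle e^{\rho z_j^\top z_l}\rangle$,

$$
\mathbb E\|o(b)-o+U\|^2=\|o(b)-o\|^2+\langle J_b(\rho)\rangle.
$$

For $p\ge2$, the Gaussian noise operator with correlation $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$ (Nelson, 1973). This extends to vector-valued functions because the operator is positive. For vectors $w_j$, it gives

$$
\Big\|\sum_jw_je^{z_j^\top Y-\|z_j\|^2/2}\Big\|_{L^p}^2\le\sum_{j,l}w_j^\top w_l\,e^{(p-1)z_j^\top z_l}.
$$

Minkowski's inequality over $m\sim\mu$ now gives $\|U\|_{L^4}^2\le J_b(3)$ and $\|D-1\|_{L^8}^2\le\chi_b(7)$. Convexity of $x^{-8}$ gives $\mathbb ED^{-8}\le e^{36\tau^2}$. By Hölder's inequality,

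$$
\|U/D-U\|_{L^2}\le\|U\|_{L^4}\,\|D-1\|_{L^8}\,\|D^{-1}\|_{L^8}\le\Delta.
$$

Remove the conditioning and apply the triangle inequality in $L^2$. ∎

## B Limits of Incoherent and Product Banks

### B.1 Two common steps

The first step is the usual freezing estimate for the random energy model.

**Lemma 3.** *Let $X_1,\dots,X_n$ be centered and jointly Gaussian, with covariance uniformly within $o(1)$ of the identity in every entry. Suppose that $t\to\infty$ and $\sqrt{2\log n}/t\to b\in(0,1)$. Under $\mu(m)\propto e^{tX_m}$, we have $\mathbb E\langle|X_m/t-b|\rangle\to0$.*

*Proof.* Sudakov–Fernique comparison with independent variables, followed by Gaussian concentration, gives $\max_mX_m/t\to b$ in probability. For $0<b'<b$,

$$
\mathbb E\sum_me^{tX_m}\mathbf 1\{X_m\le b't\}
\le e^{(1-b')b't^2}\sum_m\mathbb Ee^{b'tX_m}
=e^{(b^2/2+b'-b'^2/2+o(1))t^2}.
$$

The coefficient of $t^2$ tends to $b-(b-b')\big(1-\tfrac{b+b'}2\big)<b$. The largest term of the full sum is $e^{(b+o_P(1))t^2}$. Markov's inequality therefore gives $\mu\{X_m\le b't\}\to0$ in probability. Convergence in mean follows because $\max_m|X_m|/t$ is bounded in $L^2$. ∎

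The second step is that overlaps determine the law of $\xi$. Draw $m_1,m_2,\dots$ independently from $\mu$, and put $\rho_{ll'}=\theta_{m_l}^\top\theta_{m_{l'}}$. Then

$$
\mathbb E\Big\langle\Big(\xi_j-\frac1N\sum_{l\le N}e^{z_j^\top Y_{m_l}-\|z_j\|^2/2}\Big)^2\Big\rangle\le\frac{e^{\tau^2}}N.\tag{18}
$$

Given the indices, the vectors $Y_{m_l}$ are jointly Gaussian with covariances $\rho_{ll'}I_k$. If the overlap array converges in law, we may therefore find the limit of $\xi$ by first passing to the limiting array and then letting $N\to\infty$.

### B.2 Proof of Proposition 1

Lemma 3 gives $\mathbb E\langle|b_m-a|\rangle\to0$. Let $F$ be a function of the partition of $\{1,\dots,N\}$ formed by equal indices. Integration by parts gives

$$
\mathbb E\langle Fb_{m_1}\rangle=\mathbb E\Big\langle F\Big(\sum_{l\le N}\rho_{1l}-N\rho_{1,N+1}\Big)\Big\rangle+o(1).
$$

Incoherence gives $\rho_{ll'}=\mathbf 1\{m_l=m_{l'}\}+o(1)$. In the limit, sample $N+1$ thus joins a given class of size $N_1$ with probability $(N_1-a)/N$. The case $N=1$ gives the Bernoulli limit of $\rho$.

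This rule is the Chinese restaurant process with parameters $(a,0)$. It generates the same partition as sampling from the normalized points $(w_i)$ of a Poisson process with intensity $w^{-1-a}dw$ (Pitman, 2006, Chapters 3–4). By (18) and Lemma 1, the limiting risk is

$$
\mathbb E\left\|\frac{\sum_iw_iW(Y_i)\,\delta(Y_i)}{\sum_iw_iW(Y_i)}\right\|^2,
$$

where $W=W_{a,1}$, $\delta=\delta_{a,1}$, and the $Y_i$ are iid standard Gaussian marks.

By the Poisson mapping theorem, the points $(w_iW(Y_i),Y_i)$ have intensity $w^{-1-a}dw\otimes W(y)^a\,\mathcal N(0,I_k)(dy)$. The error is therefore distributed as $\sum_ip_i\delta(Y_i^*)$, where $p_i=w_i/\sum_lw_l$ and the $Y_i^*$ are independent marks from the reweighted law. Since $\mathbb E\sum_ip_i^2=1-a$, expanding the square gives (11). ∎

### B.3 Proof of Proposition 2

If $b=0$, the bank has one feature and the claim follows from Lemma 1. Let $b>0$.

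Scale the vectors in each block by $\sqrt{B/d}$. Since $B\log(Bn^2)=o(d)$, a union bound puts all $B$ Gram matrices entrywise within $o(1)$ of the identity, with probability tending to one. Condition on such a bank and on $t$.

The measure $\mu$ is a product of $B$ independent random measures. Each has the form in Lemma 3, with $t$ replaced by $t_B=t/\sqrt B$. Here $t_B\to\infty$ and $\sqrt{2\log n}/t_B\to b$. The position $b_m$ is the average of the $B$ block positions, so $\mathbb E\langle|b_m-b|\rangle\to0$.

The quantity $\lambda_m\lambda_{m'}\rho$ is an average of $B$ independent bounded block overlaps, so its variance is $O(1/B)$. By (14) with $\phi=1$, its mean tends to $1-b$. Hence $\rho\to1-b$ in probability.

The limiting vectors $Y_{m_l}$ can therefore be written as $\sqrt{1-b}\,Y+\sqrt b\,Y_l'$, with $Y,Y_1',Y_2',\dots$ independent standard Gaussians. By (18) and the law of large numbers, $\xi$ converges in law to $(f_{j,1-b})_{j\le L}$. Lemma 1 gives the risk. ∎

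## C Optimality and Comparisons

### C.1 Proof of Theorem 2

Let $K=\max_{0\le b\le a}J_b'(1)$. Because $J_b$ has nonnegative Taylor coefficients, $|J_b'|\le K$ on $[-1,1]$. For all $\rho\in[-1,1]$ and $b\in[0,a]$,

$$
J_b(\rho)\ge J_b(1-b)+J_b'(1-b)\,(\rho-1+b)-K\rho_-.\tag{19}
$$

For $\rho\ge0$, this is convexity. For $\rho<0$, combine $J_b(\rho)\ge J_b(0)-K\rho_-$ with the case $\rho=0$ and the fact that the tangent has nonnegative slope.

Put $b=\bar b$ in (19) and average. The linear term tends to zero by (6), with $\phi(b)=J_b'(1-b)$. The last term tends to zero by Theorem 1. Hence

$$
\mathbb E\big[\|o(\bar b)-o\|^2+\langle J_{\bar b}(\rho)\rangle\big]\ge V_*-o(1).
$$

Lemmas 1 and 2 now prove part 1. For parts 2 and 3, insert the limits of $(\bar b,\rho)$ from Propositions 2 and 1 into (9). ∎

### C.2 Proof of Proposition 3

As $d\to\infty$, the inner product $\omega_m^\top\omega_{m'}/d$ tends to the fraction of blocks in which the two features agree. The projections of the bank onto $e_0,\dots,e_L$ converge to independent Gaussian fields with this covariance. The limiting risk is thus given by (4) and (5), with $\rho$ equal to that fraction.

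The blocks are independent, and two samples from $\mu$ agree in a given block with probability $P_n(t/\sqrt B)$. Hence $\mathbb E\langle e^{\tau^2\rho}\rangle-1$ is the right side of (13). Lemma 2 proves (13), because $\Delta^2/S_v=O(\sum_j\alpha_j^2)\to0$.

For the comparison, (14) with $\phi=1$ gives $P_M(t)=1-\mathbb E\langle X_m\rangle/t\ge1-a$. The iid limit is therefore at least $(1-a)(e^{\tau^2}-1)$. With $\sigma^2=2\log2/a^2$, the product limit is at most

$$
e^{\tau^2}\Big[P_2(\sigma)+\big(1-P_2(\sigma)\big)e^{-\sigma^2}\Big]^B.
$$

The bracket depends only on $a$ and is less than one. ∎

### C.3 Proof of Theorem 3

We use the bound $\mathbb E(\zeta-y)_+\le e^{-y^2/2}$ for a standard Gaussian $\zeta$ and $y\ge0$.

**Part 1.** Define $\pi(j,m)\propto e^{tX_m+\tau\theta_m^\top g_j}$, and let $p_j$ be its key marginal. By Lemma 1, the risk is $P-1/L+o(1)$, where $P=\mathbb E\sum_jp_j^2$.

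Let $h$, $h_j$ and $h_{-j}$ be the means of $\theta_m$ under $\pi$, under $\pi$ given key $j$, and under $\pi$ given any other key. Put $Q=\mathbb E\|h\|^2$. Integration by parts in $g_0$ gives

$$
1-Q=\mathbb E\,\pi[b_m]+o(1)\le a+o(1).
$$

The vector $h_{-j}$ does not depend on $g_j$, and $\nabla_{g_j}p_j=\tau p_j(1-p_j)h_j$. Hence

$$
\mathbb E\sum_jp_j\,g_j^\top h_{-j}=\tau\,\mathbb E\sum_{j\ne l}p_jp_l\,h_j^\top h_l\ge\tau(Q-P).
$$

Write $g_j^\top h_{-j}=\zeta_j\|h_{-j}\|$, where each $\zeta_j$ is standard Gaussian. Since $h-h_{-j}=p_j(h_j-h_{-j})$, we have $\|h_{-j}\|\le\min(1,\|h\|+2p_j)$. With $y=\sqrt{2\log L}$, the left side above is at most

$$
y\,(\sqrt Q+2P)+\sum_j\mathbb E(\zeta_j-y)_+\le y\,(\sqrt Q+2P)+1.
$$

Dividing by $\tau$ gives $(1+2\sqrt c)P\ge Q-\sqrt{cQ}-o(1)$. The function $Q-\sqrt{cQ}$ increases for $Q\ge c$, and $Q\ge1-a-o(1)$. This proves part 1.

**Part 2.** By Proposition 2, the limit under (3) is $\mathbb E\|\operatorname{softmax}(\sigma Y)\|^2-1/L$, where $\sigma=\tau\sqrt{1-a}$ and $Y\sim\mathcal N(0,I_L)$.

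With probability tending to one, $\max_jY_j\le(\sqrt c+o(1))\tau$. The number of coordinates above $\sigma$ is binomial with mean $e^{(c\tau^2-\sigma^2)/2+o(\tau^2)}\to\infty$, so it exceeds half its mean with probability tending to one. On both events, the largest softmax weight is at most

$$
e^{-(\sqrt c\,\tau-\sigma)^2/2+o(\tau^2)}\to0.
$$

The sum of the squared weights is at most the largest weight, which proves part 2.

**Part 3.** Let $Z=\sum_je^{\tau Y_j}$ and $p=\operatorname{softmax}(\tau Y)$. The law $\mathbb E_*$ reweights by $Z^a$, and symmetry gives $\mathbb E_*\delta_{a,1}=0$. The limit (11) is therefore $(1-a)(\mathbb E_*\|p\|^2-1/L)$, which is at most $1-a$.

For the lower bound, apply integration by parts to $\mathbb E[Z^ap_jY_j]$ and sum over $j$:

$$
(1-a)\,\mathbb E_*\|p\|^2=1-\frac1\tau\,\mathbb E_*\sum_jp_jY_j\ge1-\frac1\tau\,\mathbb E_*\max_jY_j.\tag{20}
$$

Fix $y>y'>\max(a,\sqrt c)$. A union bound and subadditivity of $x^a$ give

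$$
\begin{aligned}
\mathbb E\big[Z^a(\max_jY_j-y\tau)_+\big]
&\le L\,\mathbb E\big[e^{a\tau Y_1}(Y_1-y\tau)_+\big]+L\,\mathbb E(Y_1-y\tau)_+\,\mathbb EZ^a\\
&\le L\,e^{(ay-y^2/2)\tau^2}+o(1)\,\mathbb EZ^a.
\end{aligned}
$$

On the other hand,

$$
\mathbb EZ^a\ge e^{ay'\tau^2}\Pr\big(\max_jY_j>y'\tau\big)=L\,e^{(ay'-y'^2/2+o(1))\tau^2}.
$$

The function $ay-y^2/2$ is strictly decreasing for $y>a$, so $\mathbb E_*(\max_jY_j-y\tau)_+\to0$. Substituting in (20) and letting $y$ decrease to $\max(a,\sqrt c)$ completes the proof. ∎
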